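# Every Layer Counts for Every Lipschitz Activation, up to Depth $d$

Claude

*Autonomous unpublished manuscript*

## Abstract

Safran proved that one more layer can save a ReLU network exponentially many neurons. We show that the saving persists when every neuron of the shallower network chooses its own Lipschitz activation, and we locate the depth at which it stops.

For $2\le k\le d$ we construct a ReLU network on $\mathbb R^d$ of depth $k+1$ and width at most $10d$ with the following property. For every $\Lambda$ there is an absolutely continuous distribution under which every depth-$k$ network of width at most $2^{d-k}/k$, with weights and activation Lipschitz constants at most $\Lambda$, has at least half the squared error of the zero function. Neither the target nor the width bound depends on $\Lambda$, so for exact computation no bound on the weights is needed. The hierarchy extends to neurons that apply arbitrary Lipschitz functions of $\Omega(d/k)$ linear forms.

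For univariate activations and polynomial-width targets, the gap remains superpolynomial whenever $d-k\to\infty$. This range is optimal up to an additive constant. Every continuous piecewise-linear function on $\mathbb R^d$, however many pieces it has, is computed exactly at depth $d+O(1)$ and width $\mathrm{poly}(d)$ with univariate Lipschitz activations.

## 1 Introduction

Safran [16] recently separated all adjacent depths of ReLU networks. A depth-$(k+1)$ network of width $O(d^4)$ can be inapproximable by depth-$k$ networks of width $2^d/(2d(k-1))$. The proof relies on a ReLU having a single breakpoint. A narrow first layer is then affine on most of $2^d$ small cubes, and can be deleted there. The argument weakens as the number of breakpoints grows, and gives nothing once a neuron has $2^d$ of them.

This leaves open whether a richer activation can replace the missing layer. Architectures with learned activations, such as Kolmogorov–Arnold networks [11], raise exactly this question. With no regularity assumption the answer is yes. By Kolmogorov's theorem [10], two hidden layers of width $O(d^2)$ with continuous activations compute every continuous function on the cube. The first-layer activations can even be Lipschitz [9].

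Our main result shows that the answer is no when all the activations are Lipschitz.

**Theorem 1.1 (Informal version of Theorem 3.1).** *For $2\le k\le d$, some ReLU network of depth $k+1$ and width $O(d)$ requires width exponential in $d-k$ at depth $k$, even if each neuron has an arbitrary Lipschitz activation. This holds for exact computation. Under any finite bound on the weights and Lipschitz constants, it also holds for constant relative $L_2$ error under a suitable distribution.*

A single such neuron has infinitely many parameters, and need not be affine on any interval. We therefore cannot avoid its breakpoints. Instead, we place copies of a hard function along subspaces, and use the fact that a Lipschitz function is nearly affine at most locations and scales. Each deleted layer costs one input dimension, so the argument ends at depth $d$.

The ReLU hierarchy has no comparable limit, and one might suspect that ours is an artifact of the proof. Our second result shows that it is real.

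**Theorem 1.2 (Informal version of Theorem 4.1).** *Every ReLU network on $\mathbb R^d$, of any size and depth, equals a network of depth $d+O(1)$ and width $\mathrm{poly}(d)$ with univariate Lipschitz activations.*

Section 2 defines the model. Sections 3 and 4 state the two theorems and outline the constructions, and Section 5 lists open questions. The appendices contain complete proofs.

**Remark 1.3 (The distribution).** For $k\ge3$ the distribution has to depend on the bound $\Lambda$. Indeed, approximating Kolmogorov's activations by Lipschitz ones gives arbitrarily small error under any fixed compactly supported distribution. Our distribution is highly concentrated, and on its support the target is not bounded by a constant times its $L_2$ norm. For piecewise-linear activations with any prescribed number of pieces, we do obtain a $[0,1]$-valued target, constant error and unrestricted weights. Like [16], we stay outside the regime of the Vardi–Shamir barrier [22].

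### 1.1 Related work

**Depth separations.** The depth-2 lower bounds of Eldan and Shamir [7] and Daniely [5] allow very general activations, but concern one hidden layer. Telgarsky [21] treats semialgebraic gates, with bounds that depend on their complexity and with a growing gap between the depths. The closest work is [16]. We take from it the plan of composing one-layer copying maps whose copies are in general position. It in turn builds on the first-layer deletion arguments of [17, 18]. Our analytic tool is a simple form of Dorronsoro's quantitative differentiation theorem [6].

**Superpositions.** Vitushkin [23] showed that some smooth functions are not superpositions of comparably smooth functions of fewer variables. Such arguments compare the sizes of function classes, and do not produce hard functions with small networks. Maiorov and Pinkus [12] used Kolmogorov's theorem to obtain arbitrary accuracy at fixed size. Actor and Knepley [1] construct Lipschitz inner functions for that theorem, but the outer functions remain merely continuous. Schoots, Villani and uit de Bos [19] convert piecewise-linear Kolmogorov–Arnold networks into ReLU networks, at a cost proportional to the number of pieces. We know of no published exponential separation between fixed depths $k+1$ and $k\ge3$ that allows arbitrary Lipschitz activations.

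**Exact computation.** Every continuous piecewise-linear function has a ReLU representation [2], and two hidden layers are now known to suffice [4]. The width of these representations grows with the function, whereas in Theorem 4.1 it depends on $d$ alone. Our construction adapts the point-location method of Meyer auf der Heide [13]; see also Frank and Tardos [8]. It uses shifted grids as in [10].

## 2 Preliminaries and Notation

**Conventions.** We write $[n]=\{1,\dots,n\}$ and $[t]_+=\max\{0,t\}$. Vector norms are Euclidean and matrix norms are operator norms. CPWL means continuous and piecewise affine with finitely many pieces. We use McShane's theorem that a real Lipschitz function on a subset of $\mathbb R^m$ has a Lipschitz extension to $\mathbb R^m$.

**Neural networks.** A *Lipschitz network* of depth $k$ and *arity* $m$ has $k-1$ hidden layers and an affine output. Each neuron computes $\phi(Az+b)$. Here $z$ is the output of the preceding layer, $A$ has $m$ rows, and $\phi:\mathbb R^m\to\mathbb R$ is a Lipschitz function chosen for that neuron. The *width* is the largest number of neurons in a hidden layer.

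The lower bounds also allow skip connections from the input and all earlier layers. The constructions do not use them.

A network is *$\Lambda$-bounded* if its weights and the Lipschitz constants of its activations are at most $\Lambda$ in absolute value. Biases are never restricted.

For $h>0$, replace each activation $\phi$ by $\phi(h\,\cdot)/h$ and each bias $b$ by $b/h$. This turns $N$ into the network
$$N^h(x)=N(hx)/h. \tag{1}$$
The architecture, weights, Lipschitz constants and numbers of pieces are unchanged.

**Approximation.** We write $\|g\|_{\mathcal D}^2=\mathbb E_{x\sim\mathcal D}[g(x)^2]$.

## 3 Adjacent-Depth Separation for Lipschitz Activations

**Theorem 3.1.** *Let $k\ge2$, $m\ge1$, $p\ge2$ and $d$ be integers with $n:=d-m(k-1)\ge1$. There is a $1$-Lipschitz function $f:\mathbb R^d\to\mathbb R$ with the following properties.*

1. *A ReLU network of depth $k+1$ and width at most $5m^2pd$ computes $f$.*

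2. *For all $\Lambda,\varepsilon>0$ there is an absolutely continuous distribution $\mathcal D$ on the unit ball, with $\|f\|_{\mathcal D}>0$, such that every $\Lambda$-bounded network $N$ of arity $m$, depth $k$ and width $w\le p^n$ satisfies*
$$\|N-f\|_{\mathcal D}^2\ \ge\ \Big(\big(1-w/p^n\big)^{k-1}-\varepsilon\Big)\|f\|_{\mathcal D}^2 .$$

3. *Every network of arity $m$ and depth $k$, with locally Lipschitz activations and unrestricted weights, that equals $f$ near the origin has width at least $p^n$.*

4. *Let $m=1$. For all $P,\varepsilon>0$ there is an absolutely continuous, compactly supported distribution $\mathcal D'$, on whose support $0\le f\le1$, with the following property. If $N$ has depth $k$, width $w\le p^n$, unrestricted weights, and CPWL activations with at most $P$ pieces each, then*
$$\|N-f\|_{\mathcal D'}^2\ \ge\ \tfrac1{12}\Big(\big(1-w/p^n\big)^{k-1}-\varepsilon\Big).$$

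Three choices of parameters are worth recording.

- **Linear-width targets.** Take $m=1$, $p=2$ and $\varepsilon=1/(2k)$. At width $2^{d-k}/k$, Bernoulli's inequality gives relative error at least $1/2$ in part 2, and error at least $1/24$ in part 4.
- **Depth close to $d$.** Take $m=1$ and $p=d$. The target has width at most $5d^2$, and part 3 gives the lower bound $d^{\,d-k+1}$.
- **Large arity.** For $m\le d/(2k)$ and $p=2$, part 3 gives the lower bound $2^{d/2}$.

**Relation to the ReLU hierarchy.** The last hidden layer of $f$ takes an absolute value, so $\min\{f,1\}$ has the same depth and width bound. This function is $[0,1]$-valued and $1$-Lipschitz, and it can replace $f$ in part 4. For fixed $k$ and large $d$, part 4 thus recovers the width and error bounds of [16], although not its bound on the support radius. The target's width falls from $O(d^4)$ to $10d$, and the lower bound does not deteriorate as $P$ grows.

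### 3.1 Construction and proof technique

**Step 1: Copying along subspaces.** Proposition A.2 gives a one-hidden-layer ReLU map $S:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ and exponentially many matrices $Q_s$ such that
$$S(Q_st+u,\,t)=u$$
for small $u$ and all $t$ in a cube. If $g$ is positively homogeneous, then $g\circ S$ contains a copy of $g$ at each point $(Q_st,t)$ and at every small scale.

**Step 2: Hiding the subspaces.** A first-layer neuron sees only $m$ linear forms of the input. For all but a $p^{-n}$ fraction of the indices $s$, it cannot distinguish a step away from the subspace $\{(Q_st,t)\}$ from a comparable step along it. Its behavior on a copy of $g$ is then determined by a Lipschitz function of $t$.

**Step 3: Choosing the location and scale at random.** At a random $t$ and a random scale, that function is nearly affine (Lemma B.1). The first layer can then be deleted, which leaves a shallower approximation of $g$. We iterate, ending with an affine approximation of $|x_1|$.

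## 4 The Hierarchy Ends at Depth $d+O(1)$

**Theorem 4.1.** *There is a universal constant $C$ such that every CPWL function $f:\mathbb R^d\to\mathbb R$ is computed on all of $\mathbb R^d$ by a Lipschitz network of arity $1$, depth at most $d+C$, and width at most $Cd^{16}$.*

Hence for $k\ge d+C$, no ReLU target satisfies part 2 or 3 of Theorem 3.1 with a superpolynomial width bound. In the other direction, part 3 with $m=1$, $k=d$ and $p\to\infty$ shows that at depth $d$ no width depending on $d$ alone suffices. The least depth at which Theorem 4.1 holds therefore lies between $d+1$ and $d+C$.

The activations in Theorem 4.1 depend on $f$ and oscillate infinitely often. We do not bound their Lipschitz constants.

### 4.1 Construction and proof technique

The network locates its input among the hyperplanes that separate the pieces of $f$. The normals of the hyperplanes whose side is still unknown lie in a subspace $V$. Knowing the approximate direction of the input's projection onto $V$ settles enough signs to make $V$ smaller.

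The projection may be arbitrarily short. We therefore store the discrete state of the search in a number whose size shrinks with it. Self-similar activations can read this number while remaining Lipschitz.

Done directly, each step takes two layers: one to round the current coordinates and one to change coordinates. This is affordable when $\dim V$ falls by at least two. When it falls by one, we carry logarithms of coordinate ratios, which let a single layer do both.

Rounding fails near the grid boundaries. We run polynomially many shifted copies and combine their answers in constant depth.

## 5 Conclusions and Future Work

Arbitrary Lipschitz activations cannot replace one ReLU layer at polynomial cost while $d-k\to\infty$. At depth $d+O(1)$ they can replace any number of layers.

Three questions remain. The first is the additive constant in Theorem 4.1. The second is the corresponding depth for arity $m\ge2$, which our results place between $d/m$ and $d+O(1)$. The third is how concentrated the distribution in part 2 of Theorem 3.1 must be as a function of $\Lambda$.

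## Appendix A: Placing copies along generic subspaces

Fix integers $n,m\ge1$ and $p\ge2$, and let $q=(m+1)p$. Given matrices $E_{i,j}\in\mathbb R^{n\times m}$ for $i\in[n]$ and $j\in[q]$, put
$$Q_s=\sum_{i=1}^nE_{i,s_i},\qquad s\in[q]^n .$$

**Lemma A.1.** *For almost every choice of the $E_{i,j}$, the following holds. If $A\in\mathbb R^{m\times n}$, $A'\in\mathbb R^{m\times m}$ and $[A\ A']$ has rank $m$, then $AQ_s+A'$ is singular for at most $(m+1)^n$ indices $s$.*

*Proof.* Let $D=nm$. Let $\mathcal Z$ be the set of tuples $(Y_0,\dots,Y_D)$ of $n\times m$ matrices for which some $[A\ A']$ of rank $m$ makes every $AY_l+A'$ singular.

Singularity depends only on the row space of $[A\ A']$, which ranges over a Grassmannian of dimension $D$. For a fixed row space, $Y\mapsto\det(AY+A')$ is a nonzero polynomial. Indeed, a generic $m$-dimensional subspace of $\mathbb R^{n+m}$ has the form $\{(Yt,t)\}$ and meets the $n$-dimensional kernel of $[A\ A']$ trivially. By the dimension theory of semialgebraic sets [3],
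$$\dim\mathcal Z\le D+(D+1)(D-1)<(D+1)D .$$
So $\mathcal Z$ has measure zero.

Let $\chi_s\in\{0,1\}^{[n]\times[q]}$ be the indicator vector of $\{(i,s_i):i\in[n]\}$. If $D+1$ of these vectors are linearly independent, the linear map from $(E_{i,j})$ to the corresponding tuple of matrices $Q_s$ is onto. Thus for almost every choice of the $E_{i,j}$, all such tuples avoid $\mathcal Z$.

Fix such a choice, and let $X=\{s:\det(AQ_s+A')=0\}$. Then $\{\chi_s:s\in X\}$ spans a space of dimension at most $D$. We may assume $X\ne\emptyset$, and we count it by a variant of Odlyzko's argument [14].

Let $r_i$ be the dimension of the affine hull of these vectors after projection onto the first $i$ blocks, with $r_0=0$. Fix $s_1,\dots,s_{i-1}$. The possible values of $s_i$ give affinely independent points in one fiber of the projection from the $i$th hull onto the $(i-1)$st. That fiber has dimension $r_i-r_{i-1}$. By the AM–GM inequality,
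$$|X|\le\prod_{i=1}^n(1+r_i-r_{i-1})\le(1+r_n/n)^n\le(m+1)^n. \qquad\blacksquare$$

**Proposition A.2 (The copying map).** *There are matrices $Q_s$ for $s\in[q]^n$, a cube $T\subset\mathbb R^m$, constants $r,\Gamma>0$, and a bias-free depth-2 ReLU map $S:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ of width at most $5m^2pn$, such that:*

*(a) $S(Q_st+u,t)=u$ for all $s$, all $t\in T$ and all $\|u\|\le r$.*

*(b) For all $A\in\mathbb R^{m\times n}$ and $A'\in\mathbb R^{m\times m}$, all but at most a $p^{-n}$ fraction of the indices $s$ admit $G\in\mathbb R^{m\times n}$ with $\|G\|\le\Gamma$ and $A=(AQ_s+A')G$.*

*Proof.* For $i\in[n]$ and $j\in[q]$, let $\zeta_{i,j}(x,t)\in\mathbb R^m$ have $l$th coordinate
$$4\big[x_i-(j-\tfrac34)t_1\big]_+-4\big[x_i-(j-\tfrac34)t_1-\tfrac14t_l\big]_+ .$$
Let $e_i$ denote standard basis vectors. At $(x,t)=(s,e_1)$, both arguments are positive if $s_i\ge j$, and both are negative otherwise. So on a neighborhood $O_s$ of this point, $\zeta_{i,j}=t$ if $s_i\ge j$, and $\zeta_{i,j}=0$ otherwise. With $E_{i,0}=0$, define
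$$S(x,t)=x-\sum_{i=1}^n\sum_{j=1}^q(E_{i,j}-E_{i,j-1})\,\zeta_{i,j}(x,t).$$
Then $S(x,t)=x-Q_st$ on $O_s$. Using two ReLUs to carry each $x_i$, the width is $2n+nq(m+1)\le5m^2pn$.

Choose the $E_{i,j}$ as in Lemma A.1, and so close to $je_ie_1^\top$ that $(Q_se_1,e_1)\in O_s$ for every $s$. A small cube $T$ around $e_1$ and a small $r$ give (a).

For (b), suppose first that $[A\ A']$ has orthonormal rows. List the least singular values of the $q^n$ matrices $AQ_s+A'$ in increasing order. The entry in position $(m+1)^n+1$ is continuous in $[A\ A']$, and it is positive by Lemma A.1. By compactness it is at least some constant $1/\Gamma$. Hence $G=(AQ_s+A')^{-1}A$ works for all but $(m+1)^n=p^{-n}q^n$ indices.

Any other $[A\ A']$ is a left multiple of a matrix with $m$ orthonormal rows, and the same $G$ works. $\blacksquare$

## Appendix B: Proof of Theorem 3.1

For $\psi:\mathbb R^m\to\mathbb R$, let $\nabla_h\psi(t)$ be the vector with coordinates $(\psi(t+he_l)-\psi(t))/h$.

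**Lemma B.1 (Quantitative differentiation; cf. [6]).** *For every cube $T\subset\mathbb R^m$ and every $R\ge1$ there is $C$ such that, for all Lipschitz $\psi$ and all $\|v\|\le R$,*
$$\sum_{h\in\{1/2,\,1/4,\dots\}}\int_T\Big|\frac{\psi(t+hv)-\psi(t)}h-\langle\nabla_h\psi(t),v\rangle\Big|^2dt\le C\operatorname{Lip}(\psi)^2 .$$

*Proof.* Subtract a constant so that $\psi$ vanishes at a point of $T$. Multiply by a fixed smooth, compactly supported cutoff that equals one within distance $R$ of $T$. The left side is unchanged, and now $\|\nabla\psi\|_{L_2(\mathbb R^m)}\le C_1\operatorname{Lip}(\psi)$.

The expression inside the absolute value is obtained from $\psi$ by the Fourier multiplier
$$h^{-1}\Big(e^{ih\langle\xi,v\rangle}-1-\sum_lv_l\big(e^{ih\xi_l}-1\big)\Big).$$
The first-order terms cancel, so its modulus is at most $C_2\min\{h\|\xi\|^2,1/h\}$. The squares of these bounds, summed over dyadic $h$, are at most $C_3\|\xi\|^2$. Plancherel's theorem completes the proof. $\blacksquare$

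**The target and part 1.** Let $f_0(x)=|x_1|$ on $\mathbb R^n$. For $1\le j\le k-1$, let $f_j=f_{j-1}\circ S_j$ on $\mathbb R^{n+mj}$, where $S_j$ comes from Proposition A.2 with $n+m(j-1)$ in place of $n$. Each composition adds one hidden layer. So $f=f_{k-1}/\operatorname{Lip}(f_{k-1})$ satisfies part 1.

All these functions are positively homogeneous. By (1), dilating a distribution therefore preserves a lower bound on the relative error.

**Part 2.** Write $\gamma=1-w/p^n$. We prove the following by induction on $j$.

> For all $\Lambda,\varepsilon>0$ there is a bounded, absolutely continuous random vector $X$ with $\mathbb Ef_j(X)^2>0$ such that every $\Lambda$-bounded network $N$ of arity $m$, depth $j+1$ and width $w\le p^n$ satisfies
> $$\mathbb E\big(N(X)-f_j(X)\big)^2\ge(\gamma^j-\varepsilon)\,\mathbb Ef_j(X)^2 .$$

The case $j=k-1$ gives part 2. Indeed, rescaling the target only changes $\Lambda$, and a dilation moves $X$ into the unit ball.

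*Base case.* Let $X$ be uniform on $[-1,1]^n$ with probability $\theta$, and uniform on $[-\theta,\theta]^n$ otherwise. Since $X$ is symmetric, every affine function has error at least $\operatorname{Var}|X_1|$. We have $\mathbb E|X_1|\le\theta$ and $\mathbb EX_1^2\ge\theta/3$, so this variance is at least $(1-3\theta)\mathbb EX_1^2$. Take $\theta=\min\{1,\varepsilon/3\}$.

*Deleting the first layer.* Let $j\ge1$, and take $Q_s,T,r,\Gamma$ from the construction of $S_j$. Let $N$ be as in the claim. Each first-layer neuron has the form $\phi(Ax+A't+b)$.

Call $s$ *good* if Proposition A.2(b) supplies a matrix $G$ for every first-layer neuron. By a union bound, at least a $\gamma$ fraction of the indices are good. For good $s$, the output of a first-layer neuron at $(Q_st+hu,t)$ is
$$\psi(t+hGu),\qquad\text{where }\psi(t)=\phi\big((AQ_s+A')t+b\big). \tag{2}$$
Here $\psi$ and $G$ do not depend on $t$, $h$ or $u$. Also $\operatorname{Lip}(\psi)$ is bounded independently of $N$.

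Fix a good $s$, a point $t\in T$ and $h>0$. The function $u\mapsto N(Q_st+hu,t)/h$ is the network $N^h$ evaluated at $(Q_st/h+u,\,t/h)$. Its first-layer outputs are $\psi(t+hGu)/h$. Replace each of them by
$$\psi(t)/h+\langle\nabla_h\psi(t),Gu\rangle .$$
This is affine in $u$, with slope at most $\sqrt m\,\Gamma\operatorname{Lip}(\psi)$. Absorbing these affine functions into the later layers gives a network $\widetilde N_{s,t,h}(u)$ of depth $j$ and width at most $w$. It is $\Lambda'$-bounded for some $\Lambda'$ independent of $N,s,t,h$.

*The distribution.* Let $U$ be given by the induction hypothesis for $\Lambda'$ and $\varepsilon/2$. Let $H$ be a set of $J$ distinct negative powers of two, each so small that $\|hU\|\le r$ always holds. Choose $s,t,h,U$ independently, with $s$ uniform, $t$ uniform on $T$, and
$$\Pr(h)=h^{-2}/Z\quad(h\in H),\qquad Z=\sum_{h\in H}h^{-2}.$$
Set $X=(Q_st+hU,t)$. This vector is bounded. It is absolutely continuous because $(U,t)\mapsto X$ is an invertible linear map for fixed $s$ and $h$. By Proposition A.2(a), $f_j(X)=hf_{j-1}(U)$.

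Let $\|\cdot\|_*$ denote the $L_2$ norm when $h$ is instead uniform on $H$, and let $\sigma^2=\mathbb Ef_{j-1}(U)^2$. The weights $h^{-2}$ give $\mathbb Ef_j(X)^2=J\sigma^2/Z>0$ and
$$\frac{\mathbb E(N(X)-f_j(X))^2}{\mathbb Ef_j(X)^2}=\frac{\|N(X)/h-f_{j-1}(U)\|_*^2}{\sigma^2}. \tag{3}$$

*The error.* Apply the induction hypothesis for each good $s$ and each $t,h$. It gives
$$\big\|\mathbf 1_{s\text{ good}}\,\big(\widetilde N_{s,t,h}(U)-f_{j-1}(U)\big)\big\|_*^2\ge[\gamma^j-\varepsilon/2]_+\,\sigma^2 .$$

The output of $N^h$ is a Lipschitz function of its first-layer outputs, with a constant independent of $N$ and $h$. For fixed $s$ and $U$, apply Lemma B.1 to each first-layer neuron with $v=GU$. Averaging gives
$$\big\|\mathbf 1_{s\text{ good}}\,\big(N(X)/h-\widetilde N_{s,t,h}(U)\big)\big\|_*^2\le C'\sigma^2/J ,$$
where $C'$ may depend on $\Lambda$ and the law of $U$, but not on $N$ or $J$.

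By the triangle inequality, the square root of (3) is at least $\sqrt{[\gamma^j-\varepsilon/2]_+}-\sqrt{C'/J}$. Hence (3) is at least $\gamma^j-\varepsilon/2-2\sqrt{C'/J}$. Taking $J$ large completes the induction.

**Part 3.** Suppose $N=f$ on a closed ball around the origin, and $w<p^n$. On this ball, each activation is evaluated only on a compact set. By McShane's theorem we may assume that the activations are globally Lipschitz. Then $N$ is $\Lambda$-bounded for some $\Lambda$. Apply part 2 with $\varepsilon<\gamma^{k-1}$, and dilate the distribution into the ball. The error is positive, a contradiction.

**Part 4.** We show by induction that for every $\varepsilon>0$ there are $\alpha_j>0$ and a bounded, absolutely continuous $X$ with two properties. First, $f_j(X)$ is uniform on $[0,\alpha_j]$. Second, every depth-$(j+1)$ network of the stated kind has error at least $\alpha_j^2(\gamma^j-\varepsilon)/12$.

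For $j=0$, take $X$ uniform on $[-1,1]^n$. Then $\alpha_0=1$ and $\operatorname{Var}|X_1|=1/12$.

For $j\ge1$, take $U$ from the induction hypothesis for $\varepsilon/2$. Define $X$ as in part 2, but with a single small $h$. Then $\alpha_j=h\alpha_{j-1}$.

Each function $\psi$ in (2) has fewer than $P$ breakpoints. For good $s$, consider the event that $t$ lies within $h\Gamma\sup\|U\|$ of a breakpoint of one of these functions. Its probability is at most $C''Ph$, where $C''$ is independent of $N$. Outside this event, the first layer is exactly affine in $U$ and can be deleted. The induction hypothesis then bounds the conditional error below by $h^2\alpha_{j-1}^2(\gamma^{j-1}-\varepsilon/2)/12$. Choosing $C''Ph\le\varepsilon/2$ completes the induction.

Finally, dilate $X$ so that $f(X)$ is uniform on $[0,1]$. $\blacksquare$

## Appendix C: Proof of Theorem 4.1

All networks in this appendix have arity one. For $B>1$, write $B^{\mathbb Z}=\{B^j:j\in\mathbb Z\}$.

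**Lemma C.1 (Self-similar activations).**

*(a) Let $J\subset\mathbb R\setminus\{0\}$ be a finite union of compact intervals whose dilates $\rho J$, $\rho\in B^{\mathbb Z}$, are disjoint. For every Lipschitz $\psi:J\to\mathbb R$ there is a Lipschitz $\phi:\mathbb R\to\mathbb R$ with $\phi(0)=0$ and $\phi(\rho t)=\rho\psi(t)$ for all $t\in J$ and $\rho\in B^{\mathbb Z}$.*

*(b) Let $B>2$ and $R>0$, and let $\mathcal T\subset(1,2)$ be finite. There is $\epsilon>0$ such that, for any Lipschitz functions $\psi_\tau:[-R,R]\to\mathbb R$, some Lipschitz $\phi$ satisfies $\phi(0)=0$ and*
$$\phi(\rho\tau+\epsilon v)=\rho\,\psi_\tau(v/\rho)\qquad(\tau\in\mathcal T,\ \rho\in B^{\mathbb Z},\ |v|\le R\rho).$$

*Proof.* (a) The set $J$ has some distance $\gamma>0$ from the compact set $\{0\}\cup\bigcup_{j<0}B^jJ$. Consider a point of $\rho J$ and a second point that is zero or lies in a smaller dilate. They are at least $\gamma\rho$ apart, and their prescribed values differ by at most $2\rho\max|\psi|$. Within one dilate, the Lipschitz constant is that of $\psi$. So the prescribed function is Lipschitz, and McShane's theorem extends it.

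(b) Choose $\epsilon$ so that the intervals $[\tau-\epsilon R,\tau+\epsilon R]$ are disjoint and lie in $(1,2)$. Apply (a) to their union. $\blacksquare$

**Lemma C.2.** *A Lipschitz network of constant depth and width $O(M^2)$ computes the maximum of $M$ real numbers.*

*Proof.* We first build a network $\mathsf m(a,b,c)$ of constant size that equals $ab/c$ whenever $c>0$ and $|a|,|b|\le c$.

Take $B=16$, $J_1=[1,8]$ and $J_2=[4,32]$. A smooth partition of unity that is periodic in $\log c$ gives $c=\theta_1(c)+\theta_2(c)$ for $c>0$. Here $\theta_i\ge0$ is Lipschitz and vanishes outside $B^{\mathbb Z}J_i$.

Fix $i$, and suppose $c\in\rho J_i$. By Lemma C.1(a), one neuron computes $z=\frac32\rho$. By Lemma C.1(b) with $R=2^{11}$, one neuron then computes $\rho^3/c^2$. With $\psi(\xi)=\xi^2/4$, the same lemma gives the operation
$$u*v:=\phi(z+\epsilon(u+v))-\phi(z+\epsilon(u-v)),$$
which equals $uv/\rho$ for $|u|,|v|\le2^{10}\rho$. Therefore
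$$\big((a*b)*(\rho^3/c^2)\big)*\theta_i(c)=ab\,\theta_i(c)/c^2 .$$
If $c\notin B^{\mathbb Z}J_i$, the same network still outputs $ab\,\theta_i(c)/c^2=0$, because $u*0=0$ whatever $u$ and $z$ are. Summing over $i$ gives $\mathsf m$.

Next let $a_1,\dots,a_M$ be real, and let $e_1,\dots,e_M>0$ satisfy $|a_i-a_j|\le e_i+e_j$. We compute the inverse-distance weighted means (cf. [20])
$$A_i=h_i\sum_{j\le i}a_j/e_j,\qquad h_i=\Big(\sum_{j\le i}1/e_j\Big)^{-1}.$$
Put
$$\mu_i=\frac1M\sum_{j\le i}\Big[e_j-\sum_{l\le i}[e_j-e_l]_+\Big]_+ .$$
Each summand is at most $e^*=\min_{j\le i}e_j$, with equality at a minimizer. So $e^*/M\le\mu_i\le e^*$. Hence
$$\nu_i:=\sum_{j\le i}\mathsf m(\mu_i,\mu_i,e_j)=\mu_i^2/h_i\ge\mu_i/M,\qquad h_i=M\,\mathsf m(\mu_i,\mu_i,M\nu_i).$$
With $h=h_{i-1}$, direct calculation gives
$$A_i-A_{i-1}=\sum_{j<i}\frac{h^2(a_i-a_j)}{(h+e_i)e_j}.$$
For $j<i$ we have $h\le e_j$, and $D=\mathsf m(a_i-a_j,h,e_i+e_j)$ satisfies $|D|\le h$. The $j$th summand equals
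$$\mathsf m(D,h,h+e_i)+\mathsf m\big(\mathsf m(D,e_i,h+e_i),h,e_j\big).$$
All summands are computed in parallel. Since $A_1=a_1$, we obtain $A_M$ at constant depth and width $O(M^2)$.

Finally, take $e_i=\delta+\sum_j[a_j-a_i]_+$. As $\delta\downarrow0$, the mean $A_M$ tends to $\max_ia_i$. The network is continuous, so it outputs the maximum at $\delta=0$. $\blacksquare$

**Proposition C.3.** *Let $f:\mathbb R^d\to\mathbb R$ be CPWL, let $n=d+1$, and let $M\ge2$. There are Lipschitz networks $N_{\beta,c}$, for $\beta,c\in[M]$, each with $d+2$ hidden layers and width $O(d^2)$, such that the following holds for every $x$. For all but at most $n^2$ values of $\beta$, we have $N_{\beta,c}(x)=f(x)$ for all but at most $5n^2$ values of $c$.*

*Proof.* **Step 1: Shrinking the undecided subspace.** Every CPWL function is a maximum of minima of affine functions [15]. So $f(x)=F(y)$ with $y=(x,1)$, where $F$ is a maximum of minima of linear forms on $\mathbb R^n$.

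Choose a finite spanning set $\mathcal H$ of unit vectors that includes the directions of all nonzero differences of these forms. On the closure of each chamber $C$ of the arrangement $\{h^\perp:h\in\mathcal H\}$, we have $F=\langle g_C,\cdot\rangle$ for some vector $g_C$.

Below, $V$ ranges over the finitely many subspaces spanned by subsets of $\mathcal H$, and $y_V$ is the orthogonal projection of $y$ onto $V$. Say that $(V,C)$ *fits* $y$ if, for every $h\in\mathcal H\setminus V$, the number $\langle h,y\rangle$ is nonzero and has the sign that $h$ takes on $C$.

**(F1)** *If $(V,C)$ and $(V,C')$ fit $y$, then $g_{C'}-g_C\in V$.*

A generic segment from $C$ to $C'$ crosses only walls $h^\perp$ with $h\in V$, one at a time. Since $F$ is continuous, each crossing changes the gradient by a multiple of $h$.

**(F2)** *If $(V,C)$ fits $y$ and $y_V=0$, then $F(y)=\langle g_C,y\rangle$.*

Apply (F1) with a chamber $C'$ whose closure contains $y$.

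Choose $K\ge1$ such that $\|y_{\operatorname{span}E}\|\le K\max_{h\in E}|\langle h,y\rangle|$ for all nonempty $E\subseteq\mathcal H$ and all $y$. Put $\eta_c=4^{-c}/K$. The subspaces
$$V_y(t)=\operatorname{span}\{h\in\mathcal H:|\langle h,y\rangle|\le t\},\qquad t\ge0,$$
form a chain $\mathcal V_y$. It contains $\mathbb R^n$ and has at most $n$ nonzero members.

Call $c$ *stable* for $y$ if $V_y(\eta_c\|y_V\|)=V_y(3\eta_c\|y_V\|)$ for all $V\in\mathcal V_y$. The intervals $[\eta_c,3\eta_c]$ are disjoint, and $V_y(t)$ grows at most $n$ times. So at most $n^2$ values of $c$ are unstable.

Given $(V,C)$ and a vector $e$, define the *refinement* $(V',C')$ as follows. Let
$$V'=\operatorname{span}\{h\in\mathcal H\cap V:|\langle h,e\rangle|\le2\eta_c\}.$$
Let $C'$ be any chamber with the signs of $C$ on $\mathcal H\setminus V$ and the signs of $e$ on $(\mathcal H\cap V)\setminus V'$.

**(F3)** *Suppose $c$ is stable, $V\in\mathcal V_y$, $(V,C)$ fits $y$, $y_V\ne0$, and $e$ is within $\eta_c$ of $y_V/\|y_V\|$. Then $C'$ exists, $(V',C')$ fits $y$, $V'\in\mathcal V_y$, and $V'\subsetneq V$.*

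Let $V^*=V_y(3\eta_c\|y_V\|)$. Since $3K\eta_c<1$, we have $\|y_{V^*}\|<\|y_V\|$. Both spaces belong to the chain, so $V^*\subsetneq V$. For $h\in\mathcal H\cap V$, the numbers $\langle h,e\rangle$ and $\langle h,y\rangle/\|y_V\|$ differ by at most $\eta_c$. Hence
$$V_y(\eta_c\|y_V\|)\subseteq V'\subseteq V^*,$$
and stability gives $V'=V^*$. The same estimate shows that $e$ and $y$ have the same signs on $(\mathcal H\cap V)\setminus V'$. So every chamber whose closure contains $y$ is a candidate for $C'$, and every candidate makes $(V',C')$ fit $y$.

**Step 2: Coordinates.** Choose $M$ generic bases $(b_1,\dots,b_n)$ of $\mathbb R^n$, indexed by $\beta$. For $\dim V=r$ and $i\le r$, let $b_i^V$ be the projection of $b_i$ onto $V$ along $\operatorname{span}(b_{r+1},\dots,b_n)$. These vectors form a basis of $V$. Thus the numbers $u_i^V=\langle b_i^V,y\rangle$ are linear coordinates for $y_V$.

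Suppose $V'\subset V$ has dimension $r-1$. Then $b_i^{V'}\in b_i-\alpha_ib_r+\operatorname{span}(b_{r+1},\dots,b_n)$ for some constant $\alpha_i$. Projecting onto $V$ as above gives
$$u_i^{V'}=u_i^V-\alpha_iu_r^V\qquad(i<r). \tag{4}$$

We also require that any $r$ vectors $b_i^V$ taken from $r$ different bases span $V$. Each such requirement says that a rational function of the bases does not vanish. That function is not identically zero, since $b_i^V$ can be any nonzero vector of $V$. So generic bases meet all these requirements.

By finiteness, there is $\kappa\ge1$ with two properties. First, $|u_i^V|\le\kappa\|y_V\|$ always. Second, among any $r$ coordinates $u_i^V$ from different bases, one has absolute value at least $\|y_V\|/\kappa$. Call $\beta$ *balanced* for $y$ if
$$\|y_V\|/\kappa\le|u_i^V|\le\kappa\|y_V\|\qquad\text{for all }V\in\mathcal V_y,\ i\le\dim V .$$
Each nonzero $V\in\mathcal V_y$ rules out fewer than $n$ bases. So at most $n^2$ values of $\beta$ are unbalanced.

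**Step 3: Rounding.** Choose $\delta>0$ so small that the following holds for every basis and every $V$. Multiplying the coordinates of a nonzero $u^V$ by factors in $[\exp(-\delta),\exp\delta]$ moves $y_V/\|y_V\|$ by at most $\eta_M$. Let $L>\max\{1,2M\log\kappa\}$ be an integer multiple of $\delta$, and put $B=\exp L$.

Call $t\ne0$ *safe* for $c$ if neither $\log|t|/\delta$ nor $\log|t|/L$ lies in $\mathbb Z+(\frac{c-1}M,\frac cM)$. Each $t$ is unsafe for at most two values of $c$.

Let $J$ be the set of safe $t$ with $\log|t|/L\in[\frac cM-1,\frac{c-1}M]$. It has the following properties.

- The safe numbers are the disjoint union of the dilates $\varrho J$, $\varrho\in B^{\mathbb Z}$.
- $J$ is a finite union of disjoint compact intervals, called *cells*. On each cell, $\log|t|$ varies by at most $\delta$.
- Safe numbers whose absolute values are within a factor $\kappa^2$ lie in the same dilate, because $L/M>2\log\kappa$.

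Call $(\beta,c)$ *good* for $y$ if $\beta$ is balanced, $c$ is stable, and all nonzero numbers of the following two kinds are safe:

- $u_i^V$, for $V\in\mathcal V_y$;
- $u_i^{V'}/u_r^V$, for $V',V\in\mathcal V_y$ of dimensions $r-1$ and $r$, with $y_V\ne0$.

There are at most $2n^2$ such numbers. So for balanced $\beta$, all but at most $5n^2$ values of $c$ give a good pair. It remains to build $N_{\beta,c}$ so that it outputs $F(y)$ whenever $(\beta,c)$ is good for $y$.

**Step 4: The network.** Fix $(\beta,c)$. For each layer $\ell$ we define a constant $R_\ell\ge1$ and a finite set of *states*. Each state $\sigma$ has a label $(V,C)$ and its own tag $\tau_\sigma\in(1,2)$. Some states are *informed*, which means that they also specify a vector $e$ and a list of signs.

The *registers* $a,z\in\mathbb R$ and $u,\lambda\in\mathbb R^n$ are linear combinations of the outputs of layer $\ell$. Unused coordinates are zero. When $(\beta,c)$ is good for $y$, we maintain that the registers are in one of two configurations.

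- *Finished:* $a=F(y)$, and $z,u,\lambda$ are zero.
- *Active, with state $\sigma$ and scale $\rho\in B^{\mathbb Z}$:* the label $(V,C)$ fits $y$, we have $V\in\mathcal V_y$, and
$$a=\langle g_C,y\rangle,\qquad z=\rho\tau_\sigma,\qquad u=u^V,\qquad |u_i|,|\lambda_i|\le R_\ell\rho .$$
If $\sigma$ is informed, then in addition $y_V\ne0$, its vector $e$ is within $\eta_c$ of $y_V/\|y_V\|$, and its signs are those of $u^V$. Moreover $\lambda_i=\rho\log|u_i/u_r|$ for $i\le r=\dim V$.

By Lemma C.1(b), $2n$ neurons of the next layer can compute any expression
$$\rho\sum_i\big(\psi_{\sigma,i}(u_i/\rho)+\widetilde\psi_{\sigma,i}(\lambda_i/\rho)\big), \tag{5}$$
where the functions are Lipschitz on $[-R_\ell,R_\ell]$ and may depend on the state. The new values of $z,u,\lambda$ and the increment of $a$ will all have this form. So the width is $O(n^2)$. These neurons vanish at zero, so a finished configuration stays finished.

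In each transition, the new label $(V',C')$ is determined by $\sigma$. We set
$$u'=u^{V'},\qquad a'=a+\langle g_{C'}-g_C,y_V\rangle .$$
Both $u'$ and $a'-a$ are linear in $u$, and (F1) gives $a'=\langle g_{C'},y\rangle$. There are three cases.

**(i) $\sigma$ is uninformed.** Keep the label. *Round*, as described below, the vector $w=u^{V'}/\rho$.

**(ii) $\sigma$ is informed, and its refinement has $\dim V'=r-1$.** Round $w=u^{V'}/u_r$. By (4),
$$w_i=\pm\exp(\lambda_i/\rho)-\alpha_i,$$
with the sign determined by $\sigma$.

**(iii) $\sigma$ is informed, and its refinement has $\dim V'\le r-2$.** Pass to a new uninformed state $\sigma'$ with that label and the same scale. Set $z'=\rho\tau_{\sigma'}$ and $\lambda'=0$. There are finitely many maps $u\mapsto u'$, so $|u'_i|/\rho$ is bounded.

By (F3), these cases cover every state that a good input reaches, and the new label fits $y$ with $V'\in\mathcal V_y$. For any other state, take the functions in (5) to be zero.

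*The rounding operation.* Let $r'=\dim V'$. In cases (i) and (ii), each $w_i$ is a Lipschitz function of one normalized register. Goodness implies that either $w=0$, or all the $w_i$ lie in one dilate $\varrho J$.

If $r'\ge1$, create an informed state for each tuple of cells $(j_1,\dots,j_{r'})$, with tag $\sum_i\theta_{\sigma,i,j_i}$. Choose the numbers $\theta_{\sigma,i,j}\in(1/r',2/r')$ so that all of them, together with the tags created in case (iii), are linearly independent over $\mathbb Q$. The new tags are then distinct.

Lemma C.1(a) gives Lipschitz functions $\Theta_{\sigma,i}$ and $\Phi$ that vanish at zero and satisfy
$$\Theta_{\sigma,i}(\varrho t)=\varrho\,\theta_{\sigma,i,j}\quad(t\text{ in cell }j),\qquad\Phi(\varrho t)=\varrho\log|t|\quad(t\in J).$$
Set
$$z'=\rho\sum_{i\le r'}\Theta_{\sigma,i}(w_i),\qquad\lambda_i'=\rho\big(\Phi(w_i)-\Phi(w_{r'})\big)\quad(i\le r').$$
Both have the form (5).

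If $w=0$, which includes the case $r'=0$, then $y_{V'}=0$. The new configuration is finished by (F2).

Otherwise the new scale is $\rho'=\rho\varrho$, and the new state records the cells of the numbers $w_i/\varrho$. The state $\sigma$ determines the sign of the divisor $\rho$ or $u_r$. So the new state determines $u^{V'}$ up to a positive scalar and coordinatewise factors in $[\exp(-\delta),\exp\delta]$. By the choice of $\delta$, this supplies its signs and its vector $e$. Finally,
$$\lambda_i'=\rho'\log|u_i'/u'_{r'}|,\qquad|\lambda_i'|\le2L\rho',\qquad|u_i'|\le R_\ell B\rho' .$$
Thus the invariant holds with a suitable $R_{\ell+1}$.

*Start and termination.* The first layer performs transition (i) from a label $(\mathbb R^n,C)$, with $\rho=1$ and $a=\langle g_C,y\rangle$. There is only one state and one scale here, so this layer applies $\Theta$, $\Phi$ and the identity directly to affine functions of $x$. It needs no bound on $u$, and its output satisfies $|u_i'|\le B\rho'$.

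Give an active configuration the potential $\dim V$ if it is informed, and $\dim V+1$ otherwise. The potential is always positive. It equals $n$ after the first layer, and it falls in every transition between active configurations. Hence the configuration is finished after $n+1=d+2$ layers. The network outputs $a$. $\blacksquare$

**Proof of Theorem 4.1.** Put $b=5(d+1)^2+1$, and apply Proposition C.3 with $M=b^3$. Arrange the outputs $N_{\beta,c}(x)$ in an $M\times M$ array with rows indexed by $\beta$, and cut it into $b\times b$ blocks.

Fix $x$. Fewer than $b$ rows are exceptional, and every other row has fewer than $b$ wrong entries. So every block contains the value $f(x)$.

There are $b^2$ horizontal bands of blocks, so some band contains no exceptional row. That band has $b^2$ blocks and fewer than $b^2$ wrong entries. Hence one of its blocks is entirely correct. It follows that
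$$f(x)=\max_{\text{blocks}}\ \min_{(\beta,c)\in\text{block}}N_{\beta,c}(x).$$

There are $b^4$ blocks with $b^2$ entries each. By Lemma C.2, this expression adds constant depth and has width $O(b^8)=O(d^{16})$. The networks $N_{\beta,c}$ run in parallel in $d+2$ hidden layers of total width $O(M^2d^2)=O(d^{14})$. $\blacksquare$
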